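# A Critical Dimension for Fiducial and Bayesian Calibration in Physics-Informed Models with a Noisy Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended fiducial inference (EFI) has been proposed as a way to give physics-informed neural networks (PINNs) honest confidence intervals without a prior, but the supporting theory stops at consistency. We determine when the extended fiducial distribution is *calibrated*. This means that it satisfies an efficient Bernstein–von Mises theorem in mean square, uniformly over stably identified parameters and over all linear functionals.

The setting is a semilinear equation discretized at $n$ nodes, with a smooth nonlinearity whose derivatives are bounded and a network large enough to interpolate. The unknown source is measured at every node in Gaussian noise of known variance, and it need not be smooth. We prove a finite-sample Gaussian approximation of the whole fiducial distribution, whose dimension is at least $n$.

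For periodic steady-state reaction–diffusion equations with a non-affine reaction term, the fiducial distribution is calibrated in dimensions $d\le7$. From $d=8$ on, neither it nor the posterior of any prior is calibrated. For periodic viscous Hamilton–Jacobi equations, the same failure begins at three space dimensions plus time. The reason is that a prior contributes a gradient field, whereas the bias to be cancelled has nonzero circulation. A renormalized fiducial distribution is calibrated for both equations in every dimension.

**Keywords:** Bernstein–von Mises Theorem, Extended Fiducial Inference, Jeffreys Prior, Partial Differential Equation, Renormalization

## 1 Introduction

Physics-informed neural networks (Raissi et al., 2019) fit a network to measurements and to a differential equation at the same time. Often the right-hand side of the equation is itself known only through noisy sensors. This noise passes through a nonlinear solution operator before it reaches the quantities of interest, and a confidence interval has to account for that passage.

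Bayesian PINNs (Yang et al., 2021) do so by means of a prior on the weights. Shih, Jiang and Liang (2025) object that the data do not tell us which prior will give correct coverage. They propose instead to use EFI (Liang, Kim and Sun, 2025), which imputes the measurement errors and maps them to the parameters. Their simulations show nearly nominal coverage, while their theorem establishes consistency of the learned map.

Two questions behind their proposal therefore remain open. Are the fiducial intervals honest for a nonlinear equation with an unknown source? Can a fiducial method achieve something that no prior can? Fixed-dimensional asymptotics answer neither, because every source sensor adds an unknown.

This paper answers both questions for discretized semilinear equations with known Gaussian noise, bounded derivatives of the nonlinearity, and stably identified parameters. The answers depend on one number,
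$$\kappa=\sqrt n\,\rho^2 .$$
Here $\rho$ measures the noise that reaches the nonlinearity at a single node. We make three contributions.

- **Calibration of EFI.** When $\kappa$ is small, the whole fiducial distribution is within $O(\kappa)$ of the efficient Gaussian law in Wasserstein distance (Theorem 3.1). The result covers forward and inverse problems and imposes no smoothness or size condition on the source.

- **An obstruction for every prior.** When $\kappa$ stays away from zero and an explicit circulation is nonzero, no posterior is calibrated, under a mild spectral condition (Theorem 3.2). We verify these conditions for every admissible non-affine nonlinearity in two periodic families. The critical dimensions are $8$ for reaction–diffusion and $3+1$ for viscous Hamilton–Jacobi equations (Theorem 4.1). In these families EFI is calibrated whenever any posterior is.

- **Calibration beyond the critical dimension.** If the Green operator improves integrability, a fixed signed combination of PINN fits to perturbed data is calibrated (Theorem 3.3). This holds in every dimension for both families. Above the threshold, a fiducial construction thus has a first-order frequentist property that no posterior has.

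**Related Work.** Borgert and Hannig (2024) prove a Bernstein–von Mises (BvM) theorem for generalized fiducial distributions in fixed dimension. General Gaussian approximations of high-dimensional posteriors require the dimension, or an effective dimension reduced by regularization, to be small relative to the sample size (Lu, 2017; Spokoiny, 2022; Katsevich, 2023; Katsevich and Spokoiny, 2025). Our model has no regularization and at least one parameter for every two observations. The condition $\kappa\to0$ has the same form as Katsevich's $p^2\ll n$, with $p=n\rho^2$ determined by the equation.

BvM theorems for nonlinear PDEs use smooth truths and suitably chosen priors (Nickl, 2020; Monard, Nickl and Paternain, 2021). Atchadé and Mukherjee (2026) obtain root-$n$ inference for finitely many physical parameters from debiased PINNs, with a smooth solution and no unknown source function. Rosa (2026) expresses the bias due to a prior as a divergence in the Fisher metric and corrects individual functionals.

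Failures caused by many nuisance parameters go back to Neyman and Scott (1948) and, for fiducial intervals, to Stein (1959). Ritov et al. (2014) show that Bayes estimators fail for some linear functional in a white noise model, where plug-in estimators in general face a similar limitation. In our setting a single non-Bayesian distribution succeeds for all functionals. The idea that a bias-removing prior must solve a differential equation is classical (Hartigan, 1965; Firth, 1993). Our obstruction applies Tweedie's formula (Efron, 2011) along a closed curve, so it needs no regularity of the prior.

The correction in Theorem 3.3 combines two known devices. One is fitting to randomly perturbed data (Bardsley et al., 2014). The other is extrapolation in the noise variance (Cook and Stefanski, 1994), with the binomial weights of Koltchinskii and Zhilova (2021). Their theory assumes a smooth functional. Our part is to prove the required smoothness for the global minimizer of the PINN loss, uniformly in the mesh.

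## 2 Background on EFI

Suppose that $y=m(\theta)+z$, where $z$ is a standard Gaussian vector. EFI regards both $\theta$ and the realized error $z$ as unknowns. The errors for which the equation can be solved form the zero-energy set $y-M$, where $M$ is the range of $m$.

For additive noise, the fiducial law of the error is the Gaussian density restricted to this set, with respect to surface measure (Liang, Kim and Sun, 2025, Theorem 3.2; Shih, Jiang and Liang, 2025, Appendix A2). We take this formula as the definition. Let $\mathcal H$ be Hausdorff measure of dimension $\dim\theta$. The **extended fiducial distribution** (EFD) $Q^{\rm EFI}$ is obtained by normalizing
$$\mathsf V(dm)=\exp\{-|y-m|^2/2\}\,\mathcal H(dm),\qquad m\in M, \tag{1}$$
and mapping it to $\theta$ by any fixed measurable right inverse of $m$. When $m$ is an embedding, this is the Jeffreys posterior.

The EFI algorithm uses a hyper-network to approximate this law. We study the law itself, so our results do not include the error of that approximation.

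## 3 Calibration of EFI for PINNs

### 3.1 The Statistical Model

Let $u\in\mathbb R^n$ be the values of the network at $n$ nodes. We assume that the network can take arbitrary values there. One hidden layer with $n$ units and a continuous non-polynomial activation suffices (Pinkus, 1999, Theorem 5.1). The set $M$ then does not depend on the architecture.

The physical parameter $\beta$ lies in a closed convex set $\mathcal B\subset\mathbb R^q$, with $q=0$ in a forward problem. The discretized equation is $\mathcal F(u;\beta)=f$, where
$$\mathcal F(u;\beta)_i=(Lu)_i+g_i\big((Du)_i,\beta\big).$$
The matrix $L$ is invertible. The map $D$ is linear, and $(Du)_i\in\mathbb R^\ell$ lists $u_i$ followed by any discrete derivatives that enter the nonlinearity. The data are
$$y_i^u=\omega_iu_i+z_i^u,\qquad y_i^f=\mathcal F(u;\beta)_i+z_i^f,\qquad i=1,\dots,n, \tag{2}$$
with independent standard Gaussian errors. Known noise levels are absorbed by rescaling, and $\omega_i=0$ means that node $i$ has no solution sensor. Thus $\theta=(u,\beta)$ and $m(\theta)=(\omega u,\mathcal F(u;\beta))\in\mathbb R^{2n}$.

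Let $K=DL^{-1}$, with entries $K_{ij}\in\mathbb R^\ell$ and block rows $K_i\in\mathbb R^{\ell\times n}$. Define
$$\rho^2=\max\Big\{\frac1n,\ \max_i\sum_j|K_{ij}|^2,\ \max_j\sum_i|K_{ij}|^2\Big\},\qquad \kappa=\sqrt n\,\rho^2 .$$
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The numbers $\ell,q$ and the constants in the assumptions do not depend on $n$.

**Assumption 1.** We have $\|K\|\le\Lambda$ and $|\omega_i|\le\Lambda$. Each $g_i$ is smooth on $\mathbb R^{\ell+q}$, and its derivatives of order $j$ are bounded by $\Lambda_j$ for every $j\ge1$.

Fix $\lambda>0$. We call $\theta_0=(u_0,\beta_0)$ **stably identified** if $\mathcal B$ contains the ball of radius $\lambda$ about $\beta_0$ and
$$|m(\theta)-m(\theta_0)|^2\ge\lambda^2\big\{|D(u-u_0)|^2+n|\beta-\beta_0|^2\big\}\quad\text{for all }\theta. \tag{3}$$
Let $\Theta_n$ be the set of such points. In the forward problems of Section 4 it is all of $\mathbb R^n$.

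At a true value $\theta_0\in\Theta_n$ we use the coordinates
$$x=(\xi,\tau)=\big(L(u-u_0),\ \sqrt n(\beta-\beta_0)\big).$$
Let $J$ be the derivative of $m$ in these coordinates at $x=0$, and put
$$\mathcal I=J^TJ,\qquad J^+=\mathcal I^{-1}J^T,\qquad \bar x=J^+z .$$
A nonzero linear functional $b$ of $\theta$ can be written as $b(\theta)=b(\theta_0)+\langle v,x\rangle$. Its Cramér–Rao variance is $s_b^2=v^T\mathcal I^{-1}v$. Point values, discrete derivatives, averages of $u$ and coordinates of $\beta$ are all of this form.

For a data-dependent distribution $Q$ of $\theta$, let $Q_b$ be the law of $\langle v,x-\bar x\rangle/s_b$ under $Q$. With $\mathbb W_2$ the 2-Wasserstein distance, set
$$\operatorname{err}(Q;\theta_0,b)^2=\mathbb E_{\theta_0}\,\mathbb W_2^2\big(Q_b,\mathcal N(0,1)\big).$$

**Definition.** A sequence of such distributions is **calibrated** if $\operatorname{err}(Q;\theta_0,b)\to0$ uniformly over $\theta_0\in\Theta_n$ and $b\ne0$.

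Convergence in $\mathbb W_2$ to a Gaussian law implies convergence of quantiles. The equal-tailed interval of level $2\Phi(z_*)-1$ from a calibrated distribution therefore has endpoints
$$b(\theta_0)+\langle v,\bar x\rangle\pm\{z_*+o_P(1)\}s_b .$$
Since $\langle v,\bar x\rangle\sim\mathcal N(0,s_b^2)$, the interval has asymptotically exact coverage and efficient length, uniformly in $\theta_0$ and $b$.

### 3.2 A Finite-Sample Bernstein–von Mises Theorem

**Theorem 3.1.** *Under Assumption 1 there are constants $\kappa_0,C>0$ such that, whenever $\kappa\le\kappa_0$,*
$$\sup_{\theta_0\in\Theta_n}\mathbb E_{\theta_0}\,\mathbb W_2^2\big(Q^{\rm EFI},\mathcal N(\bar x,\mathcal I^{-1})\big)\le C\kappa^2 .$$
*The distance is taken in the coordinates $x\in\mathbb R^{n+q}$. In particular, the EFD is calibrated if $\kappa\to0$.*

The distance is not normalized by the dimension: a draw from either law has length of order $\sqrt n$. The proof, in Appendix A2, writes $M$ locally as a graph over its tangent plane. The component of the noise normal to this plane is independent of $\bar x$, so the effect of curvature is a likelihood ratio with mean one. A separate global chart controls the rest of $M$, which may fold or intersect itself.

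### 3.3 An Obstruction for Every Prior

By a prior we mean any measure $\Pi$ on $\mathbb R^n\times\mathcal B$ such that $0<\int\exp\{-|y-m|^2/2\}\,d\Pi<\infty$ for all $y$. It may be improper, discrete or hierarchical, and it may depend on $n$ and on the equation. Priors on network weights induce priors of this kind. Posteriors are formed with the likelihood of (2). The EFD is one of them.

Call a functional *local* if it is a linear function of $((Du)_i,\beta)$ for a single node $i$. A distribution calibrated for local functionals must fluctuate by a prescribed amount at every node. Through the curvature of $g_i$, these fluctuations shift the implied source by approximately
$$\mathfrak c_i(\theta)=\operatorname{tr}\big\{\nabla^2g_i\big((Du)_i,\beta\big)K_iK_i^T\big\},$$
where the Hessian is taken in the first $\ell$ arguments. The bias of a posterior mean of $m$, however, integrates to zero around every closed curve.

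**Theorem 3.2.** *Suppose that Assumption 1 holds, that $\rho\to0$ and $\liminf\kappa>0$, and that for each $\epsilon>0$ the matrix $K$ has $o(\sqrt n)$ singular values above $\epsilon$. Suppose also that $\Theta_n$ contains a closed piecewise $C^1$ curve $(\theta_t)_{0\le t\le1}$ such that all entries of $\frac{d}{dt}m(\theta_t)$ are bounded uniformly in $n$ and, with $f_t=\mathcal F(\theta_t)$,*
$$\Big|\int_0^1\langle\mathfrak c(\theta_t),\dot f_t\rangle\,dt\Big|\ge c\,n\rho^2 \tag{4}$$
*for a constant $c>0$. Then no sequence of priors has calibrated posteriors.*

*More precisely, suppose that posteriors $Q$ satisfy $\operatorname{err}(Q;\theta_t,b)\to0$ uniformly over $t$ and local $b$. Then there is $c'>0$ such that, for all large $n$, some $t$ and some linear functional $b\neq0$ satisfy*
$$\Big|\mathbb E_{\theta_t}\int b\,dQ-b(\theta_t)\Big|\ge c'\kappa\,s_b .$$

The proof is in Appendix A3.

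### 3.4 Renormalized EFI

A fiducial draw contains both the realized error and an imputed error. The nonlinearity therefore sees noise of variance two. We remove the resulting bias by extrapolating the variance to zero while leaving the linear fluctuation unchanged. This is a finite-order analogue of Wick renormalization in stochastic PDEs (Da Prato and Debussche, 2003).

Let $\hat\theta(y)$ be a measurable global minimizer of the PINN loss $|y-m(\theta)|^2$.

> **Algorithm 1: Renormalized EFI of order $k$**
>
> **(i) (Imputation)** Draw independent $z^*,z'\sim\mathcal N(0,I_{2n})$.
>
> **(ii) (Fitting)** For $j=1,\dots,k$, compute $\hat\theta_j^{\pm}=\hat\theta\big(y-z^*\pm\sqrt{2(j-1)}\,z'\big)$.
>
> **(iii) (Renormalization)** Return
> $$\theta^*=\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{\hat\theta_j^++\hat\theta_j^-}{2}.$$

Let $Q^{(k)}$ be the law of $\theta^*$ given $y$. Each draw takes $2k-1$ fits. If only the source is observed and $\mathcal F$ is a bijection, then $Q^{(1)}=Q^{\rm EFI}$.

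For functions on the nodes, let $\|\cdot\|_s$ be the $L^s$ norm under the uniform probability measure.

**Assumption 2.** For some $\nu\in(0,1/2]$, both $K$ and $K^T$ are bounded from $L^s$ to $L^{s'}$, uniformly in $n$, whenever $1\le s\le s'\le\infty$ and $1/s-1/s'\le\nu$.

**Theorem 3.3.** *Under Assumptions 1 and 2, for every fixed $k\ge1$ and all $n\ge2$,*
$$\sup_{\theta_0\in\Theta_n}\ \sup_{b\ne0}\ \operatorname{err}(Q^{(k)};\theta_0,b)\le C_k\big\{\rho\sqrt{\log n}+\sqrt n\,(\rho^2\log n)^k\big\}.$$
*Moreover $\rho\le Cn^{-\nu}$, so $Q^{(k)}$ is calibrated whenever $k>1/(4\nu)$.*

The proof is in Appendix A4.

## 4 Examples

Consider the uniform grid with $n=N^d$ nodes on the unit torus, where $N$ is odd and tends to infinity. Derivatives are those of the trigonometric interpolant of the nodal values. Let $g$ be a fixed smooth non-affine function whose derivatives of every positive order are bounded. The weights $\omega_i$ are bounded, and we say that $u$ is *fully observed* if they are also bounded away from zero.

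**Reaction–diffusion.** For $0<\alpha\le2$, consider
$$(-\Delta)^{\alpha/2}u+u+\beta g(u)=f. \tag{R}$$
In the forward problem $\beta=1$, and either $g$ is nondecreasing or $u$ is fully observed. In the inverse problem $\beta$ ranges over a compact interval with $1$ in its interior, $g$ is bounded, and $u$ is fully observed. The choice $g=\tanh$ is allowed in both. Set $d_c=4\alpha$ and $\sigma^2=\rho^2$.

**Viscous Hamilton–Jacobi.** With one periodic time variable and $d-1\ge1$ space variables, consider
$$\partial_tu-\Delta u+u+g(\nabla u)=f. \tag{H}$$
Assume that $\sup|\nabla g|<2$ or that $u$ is fully observed. Here $Du=(u,\nabla u)$. Set $d_c=4$, and let $\sigma^2$ be the squared norm of a row of $\partial_{x_1}L^{-1}$.

In both equations $L$ is the displayed linear part. For small $\lambda$, every $\theta_0$ is stably identified in the forward problems. In the inverse problem this holds whenever $|n^{-1}\sum_ig(u_{0i})|$ and the distance from $\beta_0$ to the endpoints are bounded below.

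**Theorem 4.1.** *Consider (R) or (H) under the conditions above, with $\lambda$ fixed and sufficiently small.*

1. *If $d<d_c$, the EFD is calibrated.*
2. *If $d\ge d_c$, no sequence of priors has calibrated posteriors.*
3. *In every dimension, $Q^{(k)}$ is calibrated for every integer $k>d/d_c$.*
4. *Let $d\ge d_c$ in a forward problem with $\omega=0$. Let $u_0$ be a constant solution at which the trace $\operatorname{tr}g''$ of the Hessian of $g$ is nonzero. Then the equal-tailed EFD interval of level $2\Phi(z_*)-1$ for the average of $u$ has coverage*
$$\Phi(B_n+z_*)-\Phi(B_n-z_*)+o(1),\qquad B_n=\sqrt n\,\sigma^2\operatorname{tr}g'',\qquad |B_n|\asymp N^{(d-d_c)/2}.$$
*The coverage stays strictly below the nominal level when $d=d_c$ and tends to zero when $d>d_c$.*

The proof is in Appendix A5. Three cases are listed below.

| Equation | EFD calibrated | No posterior calibrated | Sufficient order in Algorithm 1 |
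|---|---|---|---|
| (R), $\alpha=2$ | $d\le7$ | $d\ge8$ | $k>d/8$ |
| (R), $\alpha=1/2$ | $d=1$ | $d\ge2$ | $k>d/2$ |
| (H) | 1 or 2 space dimensions | 3 or more space dimensions | $k>d/4$ |

Suppose the data come from a fixed $C^\infty$ solution of the continuous equation. Their mean then differs from $m(\theta_0)$ by less than any power of $1/N$, and so does their law in total variation. The conclusions about coverage therefore hold for such data as well.

## 5 Conclusion

For the two families of Section 4, the prior-free distribution targeted by EFI is honest and efficient below a critical dimension. At and above that dimension it is not calibrated, and no prior repairs it. Renormalization does repair it, at the cost of a fixed number of PINN fits per draw.

The results have three limits. They assume known Gaussian noise and bounded derivatives of the nonlinearity. They concern exact fiducial laws and global minimizers, so they say nothing about training error. Finally, Theorem 3.2 concerns simultaneous, efficient calibration in mean square. It does not exclude priors that give conservative intervals, that work for selected functionals, or that satisfy a BvM theorem only in probability.

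# Appendix

Section A1 fixes notation and proves a coercivity inequality. Sections A2–A5 prove Theorems 3.1, 3.2, 3.3 and 4.1 in that order.

We use three standard facts about a standard Gaussian vector $Z$ (Boucheron et al., 2013; Talagrand, 1996).

- *Concentration.* If $\phi$ is $A$-Lipschitz, then $\mathbb P\{\phi(Z)>\mathbb E\phi(Z)+r\}\le\exp\{-r^2/(2A^2)\}$.
- *Poincaré inequality.* If $\phi$ is locally Lipschitz, then $\operatorname{Var}\phi(Z)\le\mathbb E|\nabla\phi(Z)|^2$.
- *Transport inequality.* For a Gaussian law $G$ with covariance $\Sigma$, we have $\mathbb W_2^2(P,G)\le2\|\Sigma\|\,\mathrm{KL}(P\|G)\le2\|\Sigma\|\,\chi^2(P\|G)$.

## A1 A Coercivity Inequality

Fix $\theta_0\in\Theta_n$ and put $p=n\rho^2\ge1$. The constants $c,C>0$ may change from line to line but never depend on $n$ or $\theta_0$. Let $\mathcal X$ be the set of $x=(\xi,\tau)$ for which $\beta\in\mathcal B$.

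Define $w=\mathcal Kx$ by $w_i=\mathcal K_ix=(K_i\xi,\tau/\sqrt n)$, so that $|w|^2=|K\xi|^2+|\tau|^2$. Put $(\Omega w)_i=\omega_iw_{i1}$ and
$$\gamma(w)_i=\gamma_i(w_i)=g_i\big(((Du_0)_i,\beta_0)+w_i\big)-g_i\big((Du_0)_i,\beta_0\big).$$
Then
$$\mu(x):=m(\theta)-m(\theta_0)=(\Omega w,\mu^f(x)),\qquad \mu^f(x)=\xi+\gamma(w).$$
The map $\mu$ is $C$-Lipschitz, and (3) says that $|\mu(x)|\ge\lambda|w|$ on $\mathcal X$. Also $|\xi|\le|\mu^f|+C|w|$ and $|\tau|\le|w|$. Hence
$$\|\mathcal K\|\le C,\qquad\|\mathcal K_i\|_F\le C\rho,\qquad|\mu(x)|\ge c|x|\ \text{ on }\mathcal X,\qquad cI\preceq\mathcal I\preceq CI. \tag{A1}$$
In particular $s_b\asymp|v|$.

The remainder $R(x)=\mu(x)-Jx$ has only source components, namely $R_i=\gamma_i(w_i)-\gamma_i'(0)w_i$. Therefore
$$|R(x)|^2\le C\sum_i|w_i|^4,\qquad\|R'(x)\|_F\le C\rho|w|. \tag{A2}$$

For $\zeta=(\zeta^u,\zeta^f)\in\mathbb R^{2n}$, define
$$h=L^{-T}(\omega\zeta^u),\qquad\bar\zeta=\zeta^f+h,\qquad[\zeta]=|K\zeta^f|+|h|,\qquad c_\zeta=|\zeta|^2-|\bar\zeta|^2 .$$

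**Lemma A1.** *Let $a_0=1/(2\Lambda^2)$ and $e=\mu^f(x)-\bar\zeta$. There is $c_1>0$ such that, for all $x\in\mathcal X$,*
$$|\zeta-\mu(x)|^2\ge c_\zeta+e^T(I-a_0K^TK)e+c_1|w|^2-C[\zeta]^2. \tag{A3}$$
*Moreover, $\min_{\mathcal X}|\zeta-\mu(x)|^2$ and $\min_x|\zeta-Jx|^2$ are both at most $c_\zeta+C[\zeta]^2$.*

*Proof.* We have $\langle\zeta^u,\Omega w\rangle=\langle h,\xi\rangle=\langle h,\mu^f-\gamma(w)\rangle$. Expanding the square gives
$$|\zeta-\mu(x)|^2=c_\zeta+|e|^2+|\Omega w|^2+2\langle h,\gamma(w)\rangle. \tag{A4}$$

Apply (3) at the point $\tilde x=(\xi-\mu^f(x),\tau)\in\mathcal X$, and write $\tilde w=\mathcal K\tilde x$. Then $|\tilde w-w|=|K\mu^f(x)|$ and $\mu^f(\tilde x)=\gamma(\tilde w)-\gamma(w)$. It follows that
$$|w|\le C\big(|K\mu^f(x)|+|\Omega w|\big)\le C\big(|Ke|+|\Omega w|+[\zeta]\big).$$
Thus $a_0|Ke|^2+|\Omega w|^2\ge2c_1|w|^2-C[\zeta]^2$ for some $c_1>0$. Since $2|\langle h,\gamma(w)\rangle|\le c_1|w|^2+C[\zeta]^2$, we obtain (A3).

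At $x=(\bar\zeta,0)$ we have $|w|\le C[\zeta]$ and $e=\gamma(w)$, so (A4) gives the first upper bound. Replacing $\gamma$ by its linearization gives the second. ∎

## A2 Proof of Theorem 3.1

We translate $M$ by $-m(\theta_0)$, so that the measure $\mathsf V$ in (1) has density $\exp\{-|z-\mu|^2/2\}$ on $\mu(\mathcal X)$. Put
$$z^\perp=(I-JJ^+)z,\qquad Z_0=(2\pi)^{(n+q)/2}\exp\{-|z^\perp|^2/2\}.$$

**Lemma A2.** *For all $z$ and all $r\ge0$,*
$$\mathsf V\big(\mu\{x\in\mathcal X:|w|\ge r\}\big)\le Z_0\exp\{C(p+[z]^2)-cr^2\}.$$

*Proof.* Let $T\ge1$ be a constant bounding the Lipschitz constant of $\gamma$, and define
$$\eta=\mu^f(x)+T^2K^TK\xi .$$
Put $\tilde\xi=(I+T^2K^TK)\xi$ and $K_T=K(I+T^2K^TK)^{-1}$. Then $\|K_T\|\le1/(2T)$, $\|K_T\|_F\le\|K\|_F$, and
$$\eta=\tilde\xi+\gamma(K_T\tilde\xi,\tau/\sqrt n).$$
For fixed $\tau$ this is the identity plus a map with Lipschitz constant at most $1/2$. So $(\eta,\tau)$ is a global smooth coordinate system, and $x$ is a $C$-Lipschitz function of it. Moreover $H=\partial(K\xi)/\partial\eta$ satisfies $\|H\|_F\le2\|K\|_F\le2\sqrt p$.

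In these coordinates $\partial_\eta\mu^f=I-T^2K^TH$, and $\partial_\eta(\Omega w)$ has Frobenius norm at most $C\sqrt p$. Hence $\|\partial_\eta\mu\|_F^2\le n+Cp$. The $q$ columns of $\partial_\tau\mu$ are bounded. By Hadamard's inequality and the inequality of arithmetic and geometric means, the surface Jacobian is at most
$$C(1+Cp/n)^{n/2}\le\exp(Cp).$$

Next apply Lemma A1 with $\zeta=z$. We have $\eta-\bar z=e+T^2K^T(K\xi)$ and $(I-a_0K^TK)^{-1}\preceq I+2a_0K^TK$. Let $\Xi=I+(2a_0+2T^4/c_1)K^TK$. By Cauchy–Schwarz, for every $v\in\mathbb R^n$,
$$\langle v,\eta-\bar z\rangle^2\le(v^T\Xi v)\Big\{e^T(I-a_0K^TK)e+\frac{c_1}2|K\xi|^2\Big\}.$$
Take $v=\Xi^{-1}(\eta-\bar z)$. Using (A3) and $c_z\ge|z^\perp|^2-C[z]^2$, we get
$$|z-\mu(x)|^2\ge|z^\perp|^2+(\eta-\bar z)^T\Xi^{-1}(\eta-\bar z)+\frac{c_1}2\big(|\tau|^2+|w|^2\big)-C[z]^2 .$$
By the area formula, the mass in question is at most the corresponding integral over $(\eta,\tau)$. The lemma follows by Gaussian integration, since $\det\Xi\le\exp(Cp)$. ∎

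We now prove the theorem. We first fix a small $\delta\le\lambda$, and then take $\kappa_0\le1$ small in terms of $\delta$. Call a quantity *negligible* if it is at most $Cn^C\exp(-c/\rho^2)$. Since $\rho^{-2}\ge\sqrt n$ and $\kappa\ge n^{-1/2}$, a negligible quantity is $O(\kappa^r)$ for every fixed $r$. Note also that $\sqrt p=\kappa/\rho$.

**Step 1: a graph over the tangent plane.** Let $U=\{x:|\mathcal Kx|\le\delta/\rho\}$. This set is closed and convex. It lies in $\mathcal X$, because $|\beta-\beta_0|\le\delta/(\rho\sqrt n)\le\delta$ on it.

By (A2), $R$ is $C\delta$-Lipschitz on $U$. Let $\tilde R$ be the composition of $R$ with the nearest-point projection onto $U$. It is $C\delta$-Lipschitz everywhere, with $C$ independent of $\delta$.

For small $\delta$, the map $t=x+J^+\tilde R(x)$ is a bi-Lipschitz bijection of $\mathbb R^{n+q}$. Write $x(t)$ for its inverse and put $\Gamma(t)=(I-JJ^+)\tilde R(x(t))$. From $|x-t|\le C|\tilde R(x)|\le C|\tilde R(t)|+C\delta|x-t|$ we obtain
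$$|x(t)-t|+|\Gamma(t)|\le C|\tilde R(t)|. \tag{A5}$$

For $x(t)\in U$ we have the orthogonal decomposition $\mu(x(t))=Jt+\Gamma(t)$. In the coordinate $t$, the restriction of $\mathsf V$ to $\mu(U)$ is therefore $Z_0F(t)\,\mathcal N(\bar x,\mathcal I^{-1})(dt)$, where
$$F=\mathbf 1\{x(t)\in U\}\,F_0\,F_1,$$
$$F_0=\exp\{\langle\Gamma,z^\perp\rangle-|\Gamma|^2/2\},\qquad F_1=\det\big(I+\mathcal I^{-1}\Gamma'^T\Gamma'\big)^{1/2}\ge1 .$$

**Step 2: $F$ is close to one.** Let $t$ have conditional law $\mathcal N(\bar x,\mathcal I^{-1})$ given $z$. Unconditionally $t\sim\mathcal N(0,2\mathcal I^{-1})$, and $t$ is independent of $z^\perp$. Write $\|\cdot\|_{(r)}$ for $L^r$ norms under this joint law.

By (A1), $\|\mathcal K_it\|_{(r)}\le C_r\rho$ and $\|\mathcal Kt\|_{(r)}\le C_r\sqrt p$. By concentration, $\mathbb P(t\notin U)$ is negligible. Then (A2) and Minkowski's inequality give
$$\|\tilde R(t)\|_{(r)}\le C_r\kappa. \tag{A6}$$
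The function $|\tilde R|$ is $C\delta$-Lipschitz, and its mean is at most one when $\kappa_0$ is small. For any prescribed constant $A$, concentration and (A5) thus give $\mathbb E\exp(A|\Gamma|^2)\le C$ once $\delta$ is small enough.

By (A5) and (A6), $\|\mathcal Kx(t)\|_{(r)}\le C_r\sqrt p$. Since $|\mathcal Kx(t)|$ is $C$-Lipschitz, $\mathbb P\{x(t)\notin U\}$ is negligible. For almost every $t$ with $x(t)\in U$, (A2) gives
$$0\le\log F_1\le C\|\Gamma'\|_F^2\le C\rho^2|\mathcal Kx(t)|^2\le C .$$
Hence $\|(F_1-1)\mathbf 1\{x(t)\in U\}\|_{(r)}\le C_r\rho^2p=C_r\kappa^2$.

Given $t$, the variable $\log F_0$ is $\mathcal N(-|\Gamma|^2/2,|\Gamma|^2)$. Therefore
$$\mathbb E(|F_0-1|^4\mid t)\le C|\Gamma|^4\exp(C|\Gamma|^2),\qquad\mathbb E(F_0^{-4}\mid t)=\exp(10|\Gamma|^2).$$
Combining these estimates,
$$\|F-1\|_{(4)}\le C\kappa,\qquad\|F_0^{-1}\|_{(4)}\le C. \tag{A7}$$

**Step 3: the restricted law.** Let $\bar F=\mathbb E(F\mid z)$. Let $Q_U$ be the law of $x(t)$ when $t$ has density $F/\bar F$ with respect to $\mathcal N(\bar x,\mathcal I^{-1})$. For a constant $\epsilon$ that is small in terms of $\delta$, define
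$$\mathcal G=\big\{z:\ \mathbb P(x(t)\in U\mid z)\ge\tfrac12,\ \ [z]^2\le\epsilon/\rho^2\big\}.$$
The function $[z]$ is $C$-Lipschitz and $\mathbb E[z]^2\le Cp$. By Markov's inequality and concentration, $\mathbb P(\mathcal G^c)$ is negligible when $\kappa_0$ is small.

On $\mathcal G$, Cauchy–Schwarz gives $1/4\le\bar F\,\mathbb E(F_0^{-1}\mid z)$. So $\|\mathbf 1_{\mathcal G}/\bar F\|_{(4)}\le C$. The transport inequality, Hölder's inequality and (A5)–(A7) now yield
$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathbb W_2^2\big(Q_U,\mathcal N(\bar x,\mathcal I^{-1})\big)\big]\le C\,\mathbb E\Big[\mathbf 1_{\mathcal G}\Big\{\frac{(F-1)^2}{\bar F^2}+\frac{F|x(t)-t|^2}{\bar F}\Big\}\Big]\le C\kappa^2. \tag{A8}$$

**Step 4: removing the restriction.** Outside $\mu(\mathcal X\setminus U)$, every right inverse of $\mu$ agrees with the inverse of $\mu|_U$. By Lemma A2, on $\mathcal G$,
$$d_{\rm TV}(Q^{\rm EFI},Q_U)\le\frac{\mathsf V(\mu(\mathcal X\setminus U))}{Z_0\bar F}\le\frac{\exp(-c/\rho^2)}{\bar F}.$$
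The expectation of this distance over $\mathcal G$ is negligible.

It remains to bound moments. The unit ball lies in $U$, and $\mu$ is bi-Lipschitz on it. Its image therefore has $\mathsf V$-mass at least $\exp\{-C(n\log n+|z|^2)\}$. The Jacobian of $\mu$ in $x$ is at most $C^n$, and $|z-\mu(x)|^2\ge c|x|^2-|z|^2$. Hence
$$\mathsf V\big(\mu\{|x|>r\}\big)\le\exp\{C(n+|z|^2)-cr^2\}.$$
For every $z$, both $Q^{\rm EFI}$ and $Q_U$ consequently have fourth moment at most $C(n\log n+|z|^2)^2$.

A maximal coupling and Cauchy–Schwarz show that $\mathbb E[\mathbf 1_{\mathcal G}\mathbb W_2^2(Q^{\rm EFI},Q_U)]$ is negligible. The same moment bound makes the contribution of $\mathcal G^c$ negligible. With (A8) this proves the stated inequality. Calibration follows because $s_b\asymp|v|$. ∎

## A3 Proof of Theorem 3.2

Put $\Sigma_i=\mathcal K_i\mathcal I^{-1}\mathcal K_i^T$ and $S=\mathcal I-I$. Writing $J^fx=\xi+\gamma'(0)\mathcal Kx$, we have
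$$Sx=-(0,\tau)+(\gamma'(0)\mathcal Kx,0)+\mathcal K^T\big\{\gamma'(0)^TJ^fx+\Omega^T\Omega\mathcal Kx\big\}. \tag{A9}$$

**Lemma A3.** *Under the hypotheses on $\kappa$ and $K$ in Theorem 3.2, uniformly over $\Theta_n$,*
$$\sum_i\big\|\Sigma_i-\operatorname{diag}(K_iK_i^T,0)\big\|=o(p).$$

*Proof.* Fix $\epsilon>0$ and split $\mathcal K$ according to whether its singular values exceed $\epsilon$. By (A9), the matrix $X=\mathcal I^{-1}-I=-\mathcal I^{-1}S$ is the sum of two matrices. One has norm at most $C\epsilon$. The other has bounded norm and rank $o(\sqrt n)$, which is $o(p)$ because $p=\kappa\sqrt n$. Thus
$$\sum_i\|\mathcal K_iX\mathcal K_i^T\|\le\|\mathcal KX\|_F\|\mathcal K\|_F\le C\epsilon p+o(p).$$
Finally, $\mathcal K_i\mathcal K_i^T=\operatorname{diag}(K_iK_i^T,I_q/n)$, and the second block contributes at most $1=o(p)$. Let $\epsilon\to0$. ∎

Suppose that the posteriors satisfy the local hypothesis of the theorem. Write $m_t=m(\theta_t)$. Let $\mathbb E_t$ denote expectation over $y=m_t+z$ and a posterior draw $x$, in the coordinates centred at $\theta_t$. Each $u_i$ and each coordinate of $\beta$ is local, so $\sup_t\mathbb E_t|x|^2<\infty$ for every large $n$.

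**The posterior bias has zero circulation.** The function
$$A(y)=\log\int\exp\{\langle y,m\rangle-|m|^2/2\}\,d\Pi$$
is finite everywhere and hence smooth. Its gradient is the posterior mean of $m$. Because the curve is closed, for every $z$,
$$\int_0^1\langle\nabla A(m_t+z)-m_t,\dot m_t\rangle\,dt=\Big[A(m_t+z)-\tfrac12|m_t|^2\Big]_{t=0}^{1}=0 .$$
Take expectations and use $\mu=Jx+R$. With $v_t=J_t^T\dot m_t$, this gives
$$\int_0^1\mathbb E_t\langle v_t,x\rangle\,dt=-\int_0^1\sum_i\mathbb E_tR_i(x)\,\dot f_{t,i}\,dt. \tag{A10}$$

**Local calibration determines the right side.** Let $a\in\mathbb R^{\ell+q}$ be a unit vector and put $s^2=a^T\Sigma_ia\le C\rho^2$. If $s=0$, then $\langle a,w_i\rangle$ vanishes identically. Otherwise couple the posterior law of $\langle a,w_i\rangle$ optimally to its Gaussian approximation, conditionally on $y$. This gives
$$\langle a,w_i\rangle=s(G+r),\qquad G\sim\mathcal N(0,2),\qquad\mathbb Er^2=o(1),$$
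uniformly in $a$, $i$ and $t$. Consequently $\mathbb E_tw_iw_i^T=2\Sigma_i+o(\rho^2)$.

Let $\varphi(r)=\min(r^2,|r|^3)$. Since $\varphi(r_1+r_2)\le8(|r_1|^3+r_2^2)$ and $\rho\to0$, we also have $\mathbb E_t\varphi(|w_i|)=o(\rho^2)$. The bounds on the second and third derivatives of $g_i$ imply
$$\big|R_i-\tfrac12w_i^T\gamma_i''(0)w_i\big|\le C\varphi(|w_i|).$$
Therefore $\mathbb E_tR_i=\operatorname{tr}\{\gamma_i''(0)\Sigma_i\}+o(\rho^2)$, uniformly in $i$ and $t$.

By Lemma A3 and the bound on $\dot f_t$, the right side of (A10) equals
$$-\int_0^1\langle\mathfrak c(\theta_t),\dot f_t\rangle\,dt+o(p).$$
By (4), for all large $n$ some $t$ satisfies $|\mathbb E_t\langle v_t,x\rangle|\ge cp/2$. The corresponding functional has $s_b\le|\dot m_t|\le C\sqrt n$. Since $p/\sqrt n=\kappa$, the bias bound follows.

The bias of the posterior mean is at most $s_b\operatorname{err}(Q;\theta_t,b)$, so the posteriors are not calibrated. ∎

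## A4 Proof of Theorem 3.3

Assumption 2 gives $\|K\xi\|_\infty\le C\|\xi\|_{1/\nu}\le Cn^{-\nu}|\xi|$, and likewise for $K^T$. Hence $\rho\le Cn^{-\nu}$.

For $x=(\xi,\tau)$ put $\|x\|_s=\|\xi\|_s+|\tau|/\sqrt n$. In these norms $\mathcal K$ and $\mathcal K^T$ also satisfy Assumption 2. Define
$$\|\zeta\|_*=\|K\zeta^f\|_\infty+\|h\|_\infty .$$
Let $\hat x(\zeta)$ be the coordinate vector of $\hat\theta(m(\theta_0)+\zeta)$, and put $\Psi(\zeta)=\hat x(\zeta)-J^+\zeta$. By (A1), a minimizer exists. Comparison with $x=0$ gives $|\mu(\hat x)|\le2|\zeta|$, so $|\Psi(\zeta)|\le C|\zeta|$ for all $\zeta$.

**Lemma A4.** *There is a constant $\delta>0$ such that, on $\{\|\zeta\|_*<\delta\}$, the minimizer is unique and smooth in $\zeta$, and*
$$\|\mathcal K\hat x(\zeta)\|_\infty\le C\|\zeta\|_*,\qquad\|\Psi'(\zeta)\|\le C\|\zeta\|_* . \tag{A11}$$
*On the same set, for each $k\ge1$,*
$$\Big\|\Psi(\zeta)-\sum_{l=2}^{2k-1}\Psi_l(\zeta)\Big\|_\infty\le C_k\|\zeta\|_*^{2k}, \tag{A12}$$
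*where $\Psi_l$ is a homogeneous polynomial of degree $l$ satisfying $\|\Psi_l(\zeta)\|_\infty\le C_l\|\zeta\|_*^l$ for all $\zeta$.*

*Proof.* Write $x=(\zeta^f,0)+\tilde x$ with $\tilde x=(\tilde\xi,\tau)$, and put $w^0=\mathcal K(\zeta^f,0)$. Then $w=w^0+\mathcal K\tilde x$, and the source residual is $r=\mu^f-\zeta^f=\tilde\xi+\gamma(w)$. Half the gradient of the loss is
$$\mathcal E(\tilde x,w^0,h)=(r-h,0)+\mathcal K^T\big\{\gamma'(w)^Tr+\Omega^T\Omega w\big\}.$$
Regard $w^0$ and $h$ as free variables. In the sup norms, $\mathcal E$ is smooth, and its derivatives of each order are bounded on the unit ball uniformly in $n$. It vanishes at the origin, where its derivative in $\tilde x$ is $\mathcal I$.

By (A9), $S$ is bounded from $L^s$ to $L^{s'}$ when $0\le1/s-1/s'\le\nu$. For $j_0=\lceil1/(2\nu)\rceil$, the operator $S^{j_0}$ is therefore bounded from $L^2$ to $L^\infty$. The identity
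$$\mathcal I^{-1}=\sum_{j<j_0}(-S)^j+(-S)^{j_0}\mathcal I^{-1}$$
and (A1) show that $\mathcal I^{-1}$ is bounded on $L^\infty$.

The implicit function theorem thus applies with constants independent of $n$. For $(w^0,h)$ in a fixed sup-norm ball, $\mathcal E=0$ has exactly one solution $\tilde x$ in a fixed sup-norm ball. This solution is smooth, and its derivatives of each order are bounded.

We claim that every global minimizer is this solution. By Lemma A1, a minimizer satisfies $|e|+|w|\le C[\zeta]\le C\sqrt n\|\zeta\|_*$. Since $\tilde\xi=e+h-\gamma(w)$ and $|\tau|\le|w|$, we get $\|\tilde x\|_2\le C\|\zeta\|_*$. For small $\delta$ the fitted $\beta$ is interior, so $\mathcal E=0$.

The first block of this equation expresses $\tilde\xi$ as $h-\gamma(w)$ minus the first block of $\mathcal K^T\{\gamma'(w)^Tr+\Omega^T\Omega w\}$. Hence
$$\|\tilde x\|_{s'}\le C\big(\|\zeta\|_*+\|\tilde x\|_s\big)\qquad\text{whenever }0\le1/s-1/s'\le\nu .$$
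After $j_0$ steps we have $\|\tilde x\|_\infty\le C\|\zeta\|_*$, which proves the claim for small $\delta$. It also gives $\|w\|_\infty+\|r\|_\infty\le C\|\zeta\|_*$.

Differentiating the normal equations gives
$$\hat x'(\zeta)=\big\{\mu'^T\mu'+\mathcal K^T\operatorname{diag}\big(r_i\gamma_i''(w_i)\big)\mathcal K\big\}^{-1}\mu'^T,$$
with $\mu'$ evaluated at $\hat x$. Since $\|\mu'-J\|\le C\|w\|_\infty$, this proves (A11), and in particular $\Psi'(0)=0$. Taylor's formula for $\tilde x$ as a function of $(w^0,h)$ gives (A12). ∎

Put $\varepsilon=\rho\sqrt{\log n}$. Let $\zeta=\sqrt{2j}\,Z$, where $Z$ is standard Gaussian and $1\le j\le k$. Each of the $O(n)$ coordinates of $K\zeta^f$ and $h$ has standard deviation at most $C\rho$. Hence
$$\mathbb E\|\zeta\|_*^r\le C_r\varepsilon^r,\qquad\mathbb P(\|\zeta\|_*\ge\delta/4)\le Cn\exp(-c/\rho^2).$$
The last bound decays faster than every power of $n$. So this event contributes less than every power of $1/n$ to the expectation of any quantity bounded by a polynomial in $n$ and $|\zeta|$.

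Fix a unit vector $v$. We use $|x|\le\sqrt n\|x\|_\infty$ and the fact that odd homogeneous polynomials have Gaussian mean zero. Then (A12) gives
$$\mathbb E\langle v,\Psi(\zeta)\rangle=\sum_{l=1}^{k-1}(2j)^l\,\mathbb E\langle v,\Psi_{2l}(Z)\rangle+O(\sqrt n\,\varepsilon^{2k}). \tag{A13}$$

For the variance, let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,\delta/4]$ and zero beyond $\delta/2$. By (A11), the gradient of $\chi(\|\zeta\|_*)\langle v,\Psi(\zeta)\rangle$ has norm at most
$$C\|\zeta\|_*+C|\zeta|\,\mathbf 1\{\|\zeta\|_*\ge\delta/4\}.$$
The part removed by the cutoff is bounded by the second term. The Poincaré inequality yields
$$\operatorname{Var}\langle v,\Psi(\zeta)\rangle\le C\varepsilon^2. \tag{A14}$$

Let $a_j=(-1)^{j-1}\binom kj$. These weights satisfy $\sum_ja_j=1$ and $\sum_ja_jj^l=0$ for $1\le l<k$. In the coordinates $x$, the output of Algorithm 1 is
$$x^*=\bar x-J^+z^*+\sum_{j=1}^k\frac{a_j}2\big\{\Psi(\zeta_j^+)+\Psi(\zeta_j^-)\big\},$$
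where $\zeta_j^\pm=z-z^*\pm\sqrt{2(j-1)}\,z'\sim\mathcal N(0,2jI)$.

By (A13) and (A14), the inner product of the last sum with $v$ has mean $O(\sqrt n\,\varepsilon^{2k})$ and standard deviation $O(\varepsilon)$. Given $y$, the vector $-J^+z^*$ has law exactly $\mathcal N(0,\mathcal I^{-1})$. This coupling and $s_b\asymp|v|$ prove the theorem. ∎

## A5 Proof of Theorem 4.1

**Regularity and stability.** In the inverse problem we replace $\beta$ by a compactly supported smooth function that equals $\beta$ on $\mathcal B$. This leaves the model unchanged and gives the derivative bounds in Assumption 1.

Write $\delta u=u-u_0$ and $\delta f=\mathcal F(\theta)-\mathcal F(\theta_0)$. In the forward problem (R), inequality (3) is immediate if $u$ is fully observed. If $g$ is nondecreasing, it follows from $\langle\delta f,\delta u\rangle\ge|\delta u|^2$. In the inverse problem, summing the equation over the nodes gives
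$$\sqrt n\,|\beta-\beta_0|\,\Big|\frac1n\sum_ig(u_{0i})\Big|\le|\delta f|+C|\delta u|,$$
which proves the criterion stated in Section 4.

For (H),
$$\langle\delta f,\delta u\rangle\ge|\delta u|^2+|\nabla\delta u|^2-\sup|\nabla g|\,|\delta u|\,|\nabla\delta u| .$$
If $\sup|\nabla g|<2$, the right side is at least $c|D\delta u|^2$. In all cases it implies $|D\delta u|\le C(|\delta f|+|\delta u|)$, which suffices when $u$ is fully observed.

**The size of $\rho$.** The operator $K$ is a Fourier multiplier on the frequencies with all coordinates in $(-N/2,N/2)$. Thus $n\rho^2=\sum|\hat K|^2$. The symbols are
$$\text{(R): }\ \hat K(\mathbf k)=\frac1{1+|2\pi\mathbf k|^\alpha},\qquad\text{(H): }\ \hat K(k_0,\mathbf k)=\frac{(1,\,2\pi i\mathbf k)}{1+2\pi ik_0+4\pi^2|\mathbf k|^2}.$$
Both are bounded and tend to zero at infinity. So $\|K\|\le C$, and the number of singular values above any fixed $\epsilon$ is bounded.

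For (R), the sum has order $N^{d-2\alpha}$ if $d>2\alpha$, and is $O(\log N)$ otherwise. For (H), summing first over $k_0$ gives
$$n\rho^2\le C\sum_{\mathbf k}\min\Big\{1,\frac N{1+|\mathbf k|^2}\Big\}.$$
This is $O(N^{1/2})$ for $d=2$, $O(N\log N)$ for $d=3$, and $O(N^{d-2})$ for $d\ge4$. The frequencies whose first spatial coordinate exceeds $N/4$ give $\rho^2\ge\sigma^2\ge cN^{-2}$.

Hence, for both equations, $\kappa$ decays like a power of $N$ or faster when $d<d_c$, while
$$\sigma^2\asymp\rho^2\asymp N^{-d_c/2},\qquad\kappa\asymp N^{(d-d_c)/2}\qquad(d\ge d_c). \tag{A15}$$
Part 1 now follows from Theorem 3.1.

**Part 2 for (R).** Since $g$ is non-affine and $g'$ is bounded, $g$ is not a polynomial. There is therefore a point at which both $g$ and $g^{(4)}$ are nonzero. Choose $a_1<a_2$ near this point with $g'''(a_1)\ne g'''(a_2)$.

Take $\beta=1$ and $u=a+s\phi$, where $\phi=\cos2\pi x_1$ and $(a,s)$ runs around the boundary of $[a_1,a_2]\times[0,\epsilon]$. For small fixed $\epsilon$ and $\lambda$, this curve lies in $\Theta_n$, also in the inverse problem. Along it,
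$$f=u+g(u)+(2\pi)^\alpha s\phi,\qquad\mathfrak c=\rho^2g''(u),$$
and the entries of $\dot m$ are bounded.

The form $\sum_ig''(u_i)\{1+g'(u_i)\}\,du_i$ is exact. Up to sign, the circulation is therefore
$$(2\pi)^\alpha\rho^2\int_0^\epsilon\big\langle g''(a_2+s\phi)-g''(a_1+s\phi),\phi\big\rangle\,ds .$$
Since $\sum_i\phi_i=0$ and $\sum_i\phi_i^2=n/2$, this equals
$$(2\pi)^\alpha n\rho^2\Big\{\frac{\epsilon^2}4\big(g'''(a_2)-g'''(a_1)\big)+O(\epsilon^3)\Big\}.$$
For small fixed $\epsilon$ we obtain (4), and Theorem 3.2 applies.

**Part 2 for (H).** By reflection and permutation of the spatial frequencies, the gradient block of $K_iK_i^T$ is $\sigma^2I$. Thus $\mathfrak c=\sigma^2H(\nabla u)$, where $H=\operatorname{tr}g''$.

We claim that some trigonometric polynomial $\phi$ in the space variables satisfies $\int H(\nabla\phi)\ne H(0)$. Otherwise, by density, this integral is constant over all smooth periodic $\phi$. Its Euler–Lagrange equation $\operatorname{tr}\{H''(\nabla\phi)\nabla^2\phi\}=0$ then holds for all such $\phi$. The gradient and Hessian of $\phi$ at a point are arbitrary, so $H$ is affine. Being bounded, $H$ is constant. Each partial derivative of $g$ is then bounded and harmonic, hence constant by Liouville's theorem. This contradicts the assumption that $g$ is non-affine.

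Take $u=a+s\phi$, with $(a,s)$ running around the unit square. The entries of $\dot m$ are bounded. Both $\mathfrak c$ and $f-a$ depend only on $s$, so the two sides on which $a$ is constant cancel. The other two contribute
$$\pm\sigma^2\sum_i\{H(\nabla\phi_i)-H(0)\}=\pm n\sigma^2\Big\{\int H(\nabla\phi)-H(0)+o(1)\Big\}.$$
By (A15), condition (4) holds, and Theorem 3.2 applies.

**Part 3.** By Young's inequality, Assumption 2 holds with $\nu=1-1/r$ if the convolution kernel of $K$ is bounded in $L^r$ of the grid for some $r\in(1,2]$. This kernel is the restriction to the grid of a cubical partial sum of the Fourier series $\sum\hat K\exp(2\pi i\mathbf k\cdot x)$.

For $1<r<\infty$, Fourier partial sums are uniformly bounded on $L^r$. Moreover, the $L^r$ norm on $N$ equidistant points of a trigonometric polynomial of degree at most $(N-1)/2$ is at most a constant times its $L^r$ norm on the circle. These are the theorems of M. Riesz and of Marcinkiewicz and Zygmund (Zygmund, 2002, Chapters VII and X). Applying them in each variable, it suffices to show that the continuous kernel belongs to $L^r$ of the torus.

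The periodic heat kernel $p_t$ satisfies
$$\|p_t\|_r\le C(1+t^{-d\nu/2}),\qquad\|\nabla p_t\|_r\le C(1+t^{-1/2-d\nu/2}).$$
For (H), the kernel is the periodization in time of $\mathbf 1_{t>0}\exp(-t)(p_t,\nabla p_t)$. It lies in $L^r$ for $r$ close to one.

For (R), the function $(1+s^{\alpha/2})^{-1}$ is completely monotone, so it equals $\int\exp(-st)\,\pi(dt)$ for a probability measure $\pi$. The kernel is $\int p_t\,\pi(dt)$. For $0<a<\alpha/2$,
$$\int t^{-a}\,\pi(dt)=\frac1{\Gamma(a)}\int_0^\infty\frac{s^{a-1}}{1+s^{\alpha/2}}\,ds<\infty .$$
So this kernel lies in $L^r$ when $d\nu<\alpha$.

Theorem 3.3 therefore applies. If $d<d_c$, its bound tends to zero for every $k\ge1$. If $d\ge d_c$, then $\sqrt n\rho^{2k}\asymp N^{(d-kd_c)/2}$ by (A15). The bound then tends to zero for $k>d/d_c$.

**Part 4.** When $\omega=0$, the stability estimates above show that $\mathcal F$ is continuous and strongly monotone, hence bijective. The EFD is then the conditional law of $\hat x(\zeta)$ given $z$, where $\zeta=z-z^*$.

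At a constant solution, $J^f$ commutes with translations. The vector $v=n^{-1/2}(J^f)^T\mathbf 1$ is therefore a nonzero multiple of $\mathbf 1$. Because $\mathbf 1^TL=\mathbf 1^T$, it represents a multiple of the average of $u$, and its Cramér–Rao variance is one.

The fit is exact, so $J^f\hat x+(R_i(\hat x))_i=\zeta^f$. Hence
$$\langle v,\Psi(\zeta)\rangle=-n^{-1/2}\sum_iR_i(\hat x).$$
On $\{\|\zeta\|_*<\delta\}$, Lemma A4 gives $\|\mathcal K\hat x\|_\infty\le C\|\zeta\|_*$ and $\|\mathcal K\hat x-\mathcal KJ^+\zeta\|_\infty\le C\|\zeta\|_*^2$. Since $\mathcal K_iJ^+\zeta\sim\mathcal N(0,2\Sigma_i)$, Taylor's formula yields
$$\mathbb ER_i(\hat x)=\operatorname{tr}\{\gamma_i''(0)\Sigma_i\}+O(\varepsilon^3),$$
and $\varepsilon^3=o(\rho^2)$.

By Lemma A3 and (A15), $\langle v,\Psi(\zeta)\rangle$ has mean $-B_n'$, where $B_n'=B_n(1+o(1))$. By (A14), its variance tends to zero. The interval for $\langle v,x\rangle$ therefore has endpoints
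$$\langle v,\bar x\rangle-B_n'\pm z_*+o_P(1).$$
The true value is zero and $\langle v,\bar x\rangle$ is standard normal. This proves the coverage formula with $B_n'$ in place of $B_n$. The two versions differ by $o(1)$, both when $B_n$ is bounded and when it diverges. ∎
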